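# Verifiable Local Differential Privacy with One-Bit Reports: A Protocol and the Limit on Its Key Lifetime

Claude

*Autonomous unpublished manuscript*

## Abstract

Malicious users can exploit the noise in randomized response to distort an aggregate far more than they could by lying about their inputs. The *Verity* protocol of Bell-Clark et al. removes this advantage, at a cost of about 84 MB and 1400 seconds per report. We give a protocol, *MajPad*, with the same bound on the expected error in each round. After a setup based on oblivious transfer, a report is one bit, computed with a few PRF calls and sent without a proof.

The price is that published estimates slowly reveal the server's key. With $n$ users, an honest majority and $s$-bit keys, *MajPad* tolerates a number of publications proportional to $ns$. We prove that this is optimal, up to factors polynomial in the per-report work and the privacy parameters. The lower bound covers stateless one-bit protocols that match the privacy and accuracy of randomized response and whose only cryptography after setup is a random oracle, separated by round. Past the bound, a query-bounded malicious user controls their decoded response almost completely.

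## 1 Introduction

In randomized response (RR) [1], each user flips a private bit with probability $\rho$, and the server rescales the sum by $1/\theta$, where $\theta=1-2\rho$. A user who skips the flip and picks the response counts $1/\theta$ times as much as an honest one. Without cryptography, this amplification is unavoidable for non-interactive protocols under local differential privacy (LDP) [2].

*Verity* [3] prevents it while keeping each report a single message. The user evaluates a pseudorandom function (PRF) under homomorphic encryption (HE), never sees the noise, and attaches zero-knowledge proofs. With $m$ malicious users among $n$, the error falls from order $(m+\sqrt n)/\theta$ to order $m+\sqrt n/\theta$. We ask how much of this protection survives if a report must be one bit long, as in plain RR, and may use only symmetric-key cryptography.

**Security Model.** Users report in many rounds after one setup. Malicious users may collude, deviate in the setup, send any message, or drop out. They also read the estimates that the server publishes. We call this *feedback*, and it turns out to decide the answer.

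### Our Contributions

**MajPad: One-Bit Reports.** The server obtains one of two PRF keys by oblivious transfer (OT). The user masks the input with the majority of the two PRF bits and a private coin. This handles every $\epsilon\ge\ln 3$, which includes all the noise rates benchmarked in [3]. Smaller $\epsilon$ takes $\lceil\log_2(1/\theta)\rceil$ such pairs.

**Security.** A malicious server learns only the RR outputs, for any polynomial number of rounds (Theorem 3). Without feedback, the expected error in each round is at most $2m+\sqrt n/\theta$, the bound for users who can only lie about their inputs. With feedback, nearly the same bound holds for a number of rounds proportional to the number of honest users times the key length (Theorem 4). This guarantee is weaker than *Verity*'s ideal functionality, because a malicious user's noise is not independent across rounds.

**A Matching Feedback Attack.** Consider any stateless one-bit protocol with $s$-bit keys that makes $q$ adaptive queries per report to a round-separated random oracle. Suppose it matches the accuracy of RR, and its privacy against query-bounded servers. After $ns\cdot\mathrm{poly}(q/\theta)$ publications, malicious users who know the honest inputs can dictate their decoded responses with probability 0.99 (Theorem 5). The attack makes polynomially many queries but is not time-efficient. It works even if the setup is trusted.

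A second bound allows all rounds to share the oracle, provided the keys are independent of it. Deterministic pads can then hide the noise from both parties for at most $s\cdot\mathrm{poly}(q)$ rounds at fixed $\epsilon$ (Theorem 6).

## 2 Background

### 2.1 Local Differential Privacy

Bits take values in $\{\pm1\}$. A mechanism is $\epsilon$-LDP if changing its input changes the probability of each event by a factor of at most $e^\epsilon$. RR outputs $xe$, where $\Pr[e=-1]=\rho=1/(1+e^\epsilon)$. Thus $\mathbb E[e]=\theta\in(0,1)$ and $e^\epsilon=(1+\theta)/(1-\theta)$.

### 2.2 Cryptographic Primitives

**PRF.** We use a PRF $F$ with $\kappa$-bit keys and outputs in $\mathbb Z_{2^\kappa}$.

**Oblivious Transfer.** A sender inputs $k_0,k_1$. A receiver inputs $w\in\{0,1\}$ and learns $k_w$. Nothing else is revealed. We model OT as an ideal functionality.

**Random Oracle.** An oracle is a uniformly random function $H$ from a finite ordered domain to $\{\pm1\}$. A $\kappa$-bit hash counts as $\kappa$ queries. We write $H^{\oplus\alpha}$ for $H$ with its value at $\alpha$ negated.

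### 2.3 Analytic Tools

**Theorem 1** (O'Donnell, Saks, Schramm and Servedio [4]). *If $f(H)\in\{\pm1\}$ is computed with at most $q$ queries to a uniform $H$, then $\mathrm{Var}[f]\le q\cdot\max_\alpha\Pr[f(H)\ne f(H^{\oplus\alpha})]$.*

The exponential weights algorithm [5] has a finite set of experts $k$, with gains $G_t(k)$ in round $t$. It uses the distribution $\pi_t(k)\propto\exp(\lambda\sum_{\tau<t}G_\tau(k))$.

**Theorem 2** (Exponential weights). *Suppose there are at most $2^s$ experts and $\mathbb E[\max_kG_t(k)^2]\le\Lambda^2$ for all $t$. Set $\lambda=\sqrt{2s/T}/\Lambda$. For any expert $k^*$, possibly random,*
$$\frac1T\sum_{t\le T}\mathbb E\Big[G_t(k^*)-\sum_k\pi_t(k)G_t(k)\Big]\le\Lambda\sqrt{2s/T}.$$

This is the standard analysis. By Hoeffding's lemma, the total regret on any gain sequence is at most $s/\lambda+\frac\lambda2\sum_t\max_kG_t(k)^2$, and one takes expectations.

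## 3 Problem Overview

### 3.1 Problem Setting

A *one-bit protocol* begins with a setup that gives each user a key $K$ and the server a corresponding key $W$. Both are $s$-bit strings, and the pairs are independent across users. Keys are never updated.

In round $t$, the user computes a report $z\in\{\pm1\}$ from $K$, $t$, the input $x$ and fresh coins. The server computes a *pad* $b\in\{\pm1\}$ deterministically from $W$ and $t$, and decodes $y=zb$. A missing or malformed report counts as $z=0$. The server sets $Y_t=\sum_iy_{i,t}$ and outputs the estimate $Y_t/\theta$. Its *error* is $|Y_t/\theta-\sum_ix_{i,t}|$. The round number is public, so users cannot choose it.

For the lower bound, both algorithms may make $q$ adaptive oracle queries per round. A protocol is *round-separated* if every pair (user, round) has its own oracle, independent of the other oracles and of all keys. This models a hash function whose inputs are prefixed by the user and the round. The distribution of $(K,W)$ is arbitrary.

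**Definition 1.** *Let one honest user run the protocol on independent uniform inputs $x_1,\dots,x_T$. The protocol is $(T,Q,\delta)$-faithful if the following hold for each $t\le T$.*

- *Accuracy: $\mathbb E[x_ty_t]\ge\theta-\delta$.*
- *Privacy: every test $D$ that receives $W,x_1,\dots,x_{t-1},z_1,\dots,z_t$ and makes at most $Q$ queries satisfies, for both values of $x$,*
$$\Pr[D=1\mid x_t=x]\le e^\epsilon\Pr[D=1\mid x_t=-x]+\delta .$$

As usual for random-oracle lower bounds, running time is unrestricted.

### 3.2 Security Model

- **Malicious Users.** The adversary corrupts $m$ users before the setup, which each user runs once. The server is honest. Honest inputs are fixed and known to the adversary, and honest users' channels are private.
- **Malicious Server.** For privacy, the server may deviate arbitrarily.

**Feedback.** If round $t$ is *published*, the adversary learns $Y_t$ before round $t+1$.

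| Protocol | Report | Cryptography per report | Expected error |
|---|---|---|---|
| Plain RR | 1 bit | None | $\le m+(m+\sqrt n)/\theta$ |
| *Verity* [3] | 84 MB | HE and proofs | $\le 2m+\sqrt n/\theta$ |
| *MajPad*, no feedback | 1 bit | PRF | $\le 2m+\sqrt n/\theta$ |
| *MajPad*, $ns/\mathrm{poly}$ publications | 1 bit | PRF | $\le(2+\gamma)m+\sqrt n/\theta$ |
| Any faithful round-separated protocol, $ns\cdot\mathrm{poly}$ publications | 1 bit | Random oracle | $\ge(1-\gamma)m/\theta$ |

Table 1: Error under attack for $m\le n/2$, omitting negligible terms. Here "poly" is polynomial in $\kappa,q,1/\theta,1/\rho,1/\gamma$.

## 4 MajPad: With One-Bit Reports

### 4.1 Technical Intuition

Suppose the user holds two random bits $u_0,u_1$, and the server secretly uses one of them as its pad. If the bits agree, the user knows the pad and controls the decoded response. If they differ, the response is a fair coin whatever the user sends.

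An honest user already uses all the control available: when the bits agree, the response equals the input. Cheating therefore cannot increase the expected influence, and there is nothing left to prove to the server.

Privacy needs the noise to be independent of the server's bit. Let each $u$ equal $+1$ with probability $p$, and break ties with a coin that equals $+1$ with probability $1-p$. The flip probability is then $p(1-p)$ for either value of the server's bit. Finally, a malicious user could pick two equal keys, so the server shifts the PRF outputs after the keys are fixed.

### 4.2 Workflow

Let $L=\lceil\log_2(1/\theta)\rceil$. Put $p_1=\dots=p_{L-1}=1/2$, and choose $p_L\in[1/2,1)$ so that
$$\theta=\prod_{j\le L}\big(1-2p_j(1-p_j)\big).\tag{1}$$
This is possible because $2^{L-1}\theta\in[1/2,1)$. We take $p_L$ to be a multiple of $2^{-\kappa}$. Rounding it down lowers $\theta$ by at most $2^{1-\kappa}$.

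**Setup Phase.** The parties create $c\ge1$ independent key sets. For each set and each $j\le L$:

1. The user samples PRF keys $k_{j,0},k_{j,1}$.
2. The server samples $w_j\in\{0,1\}$ and obtains $k_{j,w_j}$ by OT.
3. The server then sends uniform shifts $h_{j,0},h_{j,1}\in\mathbb Z_{2^\kappa}$.

Each party stores at most $s=4Lc\kappa$ bits.

**Reporting Phase.** Round $t$ uses key set number $t\bmod c$. For $v\in\{0,1\}$, let $u_{j,v}=+1$ if $(F(k_{j,v},t)+h_{j,v})\bmod 2^\kappa<p_j2^\kappa$, and $u_{j,v}=-1$ otherwise. The user samples fresh bits $r_j$ with $\Pr[r_j=+1]=1-p_j$ and sends
$$z=x\prod_{j\le L}\mathrm{Maj}(u_{j,0},u_{j,1},r_j).$$

**Decoding Phase.** The server computes $b=\prod_ju_{j,w_j}$ and $y=zb$.

## 5 Feedback Attacks

### 5.1 Technical Intuition

Each publication gives a malicious user a noisy view of their own pad. In *MajPad*, this eventually reveals the bits $w_j$. For a general protocol, trying every server key is not enough. Each of the $2^s$ candidates may query different oracle points, and the user cannot afford them all.

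Privacy tells the user where to look. Call a point *pivotal* if flipping the oracle there changes the server's pad. We show that privacy forces such flips to affect the user's own report in a correlated way. The correlation is approximately $\theta$ times the probability that the point is pivotal.

The user can simulate the flips locally and estimate these correlations from feedback. They then read a point that is likely to be pivotal, and repeat. By Theorem 1, the pad is almost determined once no such point remains.

### 5.2 Workflow

Fix $\gamma\in(0,1)$, and put $\eta=\gamma/(8q)$ and $d=\lceil32q^2/\gamma^2\rceil$. We suppress the round index.

Let $\omega$ consist of a uniform input $x$ and the user's coins. Write $a^K(H,\omega)=xz$, where $z$ is the honest report, and write $b^W(H)$ for the pad. A *restriction* $R$ lists some oracle points and their values. For any keys, define
$$\beta^W(R)=\mathbb E[b^W(H)\mid R],$$
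$$C^{K,W}_\alpha(R)=\mathbb E\Big[b^W(H)\,\frac{a^K(H,\omega)-a^K(H^{\oplus\alpha},\omega)}2\;\Big|\;R\Big]\quad(\alpha\notin R),$$
and let $C_\alpha^{K,W}(R)=0$ for $\alpha\in R$. The expectations are over $\omega$ and a uniform $H$ consistent with $R$. Computing them takes no queries.

Each malicious user runs the setup honestly. They keep $d+1$ instances $\pi_0,\dots,\pi_d$ of exponential weights, whose experts are the candidate server keys $W'$.

**Search Phase.** In each round, sample fresh independent thresholds $\eta_1,\dots,\eta_d$ uniformly from $[\eta,2\eta]$. Start from the empty restriction $\hat R_0$. For $\ell=0,\dots,d-1$, compute
$$\hat C_\ell=\sum_{W'}\pi_\ell(W')\,C^{K,W'}(\hat R_\ell).$$
Read the first point $\alpha$ with $\hat C_{\ell,\alpha}/\theta>\eta_{\ell+1}$, if there is one, and add it to form $\hat R_{\ell+1}$. The prediction of the pad is $\hat b=\sum_{W'}\pi_d(W')\beta^{W'}(\hat R_d)$.

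**Training Phase.** In each round before the target round, send a uniform bit $z$. Sample $\omega$ and compute
$$\nabla_\alpha=\tfrac12\big(a^K(H,\omega)-a^K(H^{\oplus\alpha},\omega)\big)$$
for all $\alpha$. Only points queried by $a^K(H,\omega)$ can give nonzero entries, so this takes at most $q+q^2$ queries.

When $Y$ is published, set $\psi=z(Y-\mu)$, where $\mu$ is the a priori expected sum of the honest responses in this round. Give expert $W'$ the gain
$$2\psi\,\langle C^{K,W'}(\hat R_\ell),\nabla\rangle-\|C^{K,W'}(\hat R_\ell)\|_2^2$$
in instance $\ell<d$, and the gain $\psi\,\beta^{W'}(\hat R_d)$ in instance $d$.

**Poisoning Phase.** In the target round, send a bit with mean $\sigma\hat b$, where $\sigma\in\{\pm1\}$ is the desired response.

## 6 Security Analysis

Against the server, *MajPad* gives the same guarantee as *Verity*.

**Theorem 3.** *Assume $F$ is a PRF and OT is ideal. Over polynomially many rounds, the view of any polynomial-time server can be simulated from independent RR outputs on the user's inputs. If both parties are honest, the decoded responses are computationally indistinguishable from such outputs.*

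## 7 Robustness Analysis

**With MajPad.** Only publications that involve the current key set matter.

**Theorem 4.** *Assume $F$ is a PRF, OT is ideal, and $n,t,c,1/\theta$ are polynomially bounded. Let a polynomial-time adversary control $m<n$ users. Let $N$ be the number of published rounds before $t$ that use the same key set as $t$. Up to a negligible term, the expected error in round $t$ is at most*
$$2m+\frac{\sqrt n}\theta+\frac m\theta\sqrt{\frac{2(N+1)}{(n-m)\rho(1-\rho)}}.$$
*If $N=0$, the last term can be omitted.*

If all of $T$ rounds are published, then $N+1\le\lceil T/c\rceil$. The last term is therefore at most $\gamma m$ whenever
$$\lceil T/c\rceil\le\tfrac12\gamma^2\theta^2\rho(1-\rho)(n-m).$$
Since $c=s/(4L\kappa)$, the lifetime is proportional to $(n-m)s$.

**With Any Round-Separated Protocol.** The dependence on $n$ and $s$ cannot be improved. For $\gamma\in(0,1)$, put
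$$\zeta=\frac{\gamma^5\theta}{2^{18}q^6},\qquad Q=\frac{36\,Tq^2}{\gamma^2}.\tag{2}$$

**Theorem 5.** *Let $T\ge ns/\zeta^4$. Consider a round-separated one-bit protocol with $s$-bit keys and $q$ queries that is $(T,Q,\zeta)$-faithful, and publish every round. Let the target round $t^*$ be uniform in $[T]$. For either sign $\sigma$, the attack of Sec. 5.2 makes at most $Q$ queries per malicious user and achieves*
$$\mathbb E[\sigma\,y_{i,t^*}]\ge1-\gamma$$
*for every malicious user $i$. For one of the two signs, the expected error in round $t^*$ is at least $(1-\gamma)m/\theta$.*

A user who only lies about the input has $|\mathbb E y|\le\theta$. The attack thus recovers almost all the amplification of plain RR. The case $n=1$ shows that $s\cdot\mathrm{poly}(q/(\theta\gamma))$ rounds suffice if individual responses leak.

*MajPad* belongs to this class when $F(k,t)$ is read from the oracle of round $t$. It has $q=2L\kappa$, and $\delta$ is negligible for polynomial $Q$. Theorems 4 and 5 therefore match in $n$ and $s$. The remaining polynomial factor is large, and we have not optimized it.

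**With a Shared Oracle.** Round separation excludes tree-based key derivation, in which rounds share oracle points. The next theorem permits such sharing. Its conclusion is weaker: it rules out fully hidden noise, rather than giving a poisoning attack.

**Theorem 6.** *Let one oracle $H$ be independent of the $s$-bit keys $(K,W)$. Let $a_t,b_t\in\{\pm1\}$ be computed deterministically from $(K,t)$ and $(W,t)$ respectively, with $q$ queries each, and put $e_t=a_tb_t$. Take $\gamma=1-\theta$ in (2), and let $T\ge s/\zeta^4$. Then for some $t\le T$, one party can compute $g\in[-1,1]$ from its key, $e_1,\dots,e_{t-1}$ and $Q$ queries such that*
$$\mathbb E[(e_t-\theta)g]>\zeta.$$

For independent RR noise, this expectation would be zero. The theorem also rules out pseudorandom correlation functions for OT built from a random oracle and oracle-independent keys, since two random OTs locally yield such pads with $\theta=1/2$ (App. D).

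**Scope.** Neither lower bound covers longer reports, evolving keys, or keys that depend on oracle points used again in the rounds. Theorem 5 also leaves open protocols that give up a constant factor in accuracy.

Proofs are in the appendices.

## 8 Cost Evaluation

Table 2 gives operation counts and evaluates Theorem 4. We have not implemented the protocol.

| $\theta$ | Key sets | OTs | User key | PRF calls (user / server) | Attack term | Plain RR |
|---|---|---|---|---|---|---|
| $1/2$ | 1 | 1 | 64 B | 2 / 1 | $2.21m$ | $3m$ |
| $1/2$ | 128 | 128 | 8 KB | 2 / 1 | $2.02m$ | $3m$ |
| $1/16$ | 128 | 512 | 32 KB | 8 / 4 | $2.13m$ | $17m$ |

Table 2: Costs for $\kappa=128$, $10^6$ honest users and 1000 published rounds. Both error columns omit $\sqrt n/\theta$.

At $\theta=1/2$, Table 3 of [3] lists over 9 GB of setup communication. Each report then costs about 84 MB and 1420 seconds of user time.

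## 9 Related Work

Ambainis, Jakobsson and Lipmaa [6] first enforced RR with OT, using fresh OTs and proofs for each response. Expanding transferred keys pseudorandomly is standard in OT extension [7]. *MajPad* combines these ideas with a sampler for which no consistency proof is needed. Sun, Imola and He [8] reduce *Verity*'s cost by leaving the noise visible. They accept selective drop-outs, which retain the amplification for binary RR.

Pseudorandom correlation functions for OT are known from variants of LPN [9] and from number-theoretic assumptions [10]. Together with the reduction in App. D and a secure key setup, they give one-bit reports at $\rho=1/4$ for any polynomial number of publications. Our lower bounds identify settings in which a random oracle cannot replace such assumptions.

Khorasgani, Maji and Nguyen [11] study secure non-interactive conversions between correlations without an oracle. Garg et al. [12] rule out round-preserving black-box OT extension. Neither work treats aggregate feedback or protocols that only bound the bias. We know of no earlier bound on key lifetime for verifiable LDP.

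Our attack is in the tradition of heavy-query learners [13], but has no public transcript from which to learn the queries. Repeatedly reading an influential variable appears in [14], and random thresholds are used for replicability in [15]. The step that makes these tools apply here is Lemma 9, which uses privacy to make the server's influences measurable by the user. The proof of Theorem 4 follows the idea of protecting an algorithm's secret randomness by the stability of its outputs [16].

## 10 Ethical Considerations

This work uses no personal data, and its attack targets no deployed system. Anyone deploying *MajPad* should keep individual decoded responses confidential and refresh keys within the lifetime given by Theorem 4.

## A Proof of Theorem 3

Replace the PRF under each key that the server did not select by a random function. This change is indistinguishable. The shifts are fixed before any report is sent. Hence, given the server's setup view, the unselected bits $u_{j,1-w_j}$ are independent across $j$ and $t$, and equal $+1$ with probability $p_j$.

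The $j$-th majority differs from $u_{j,w_j}$ exactly when both of its other arguments do. This has probability $(1-p_j)p_j$ if $u_{j,w_j}=+1$, and $p_j(1-p_j)$ otherwise. By (1), $z_t=x_te_tb_t$, where the $e_t$ are independent bits of mean $\theta$, independent of the setup view. In particular $y_t=x_te_t$.

The simulator runs the user's setup, reads the $w_j$ from the OT calls, and sends $b_t$ times the $t$-th RR output. ∎

## B Proof of Theorem 4

By Theorem 3, we may replace the honest responses by independent RR outputs. Users who abort the setup are assigned arbitrary keys and uniform shifts, and have $z=0$.

For a malicious user $i$, let $\bar b_i=\prod_j(u_{j,0}+u_{j,1})/2$ be the average of the round-$t$ pad over the server's choice bits. If $\bar b_i\neq0$, then $b_i=\bar b_i$. Otherwise $b_i$ is a balanced function of the choice bits. The shifts are uniform and chosen after the keys, so $\mathbb E|\bar b_i|=\theta$ by (1). Write
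$$Y_t-\theta\sum_{i\text{ honest}}x_i=\sum_{i\text{ malicious}}z_i\bar b_i+\Delta,$$
$$\Delta=\sum_{i\text{ malicious}}z_i(b_i-\bar b_i)+\sum_{i\text{ honest}}(y_i-\theta x_i).$$
We have $\mathbb E|\sum z_i\bar b_i|\le\theta m$, and the malicious users' true inputs sum to at most $m$ in absolute value. The expected error is therefore at most $2m+\mathbb E|\Delta|/\theta$.

**No feedback.** If $N=0$, the choice bits of the current key set are independent of the adversary's view. Given that view, $\Delta$ is a sum of $n$ independent centered terms, each of variance at most 1. So $\mathbb E|\Delta|\le\sqrt n$.

**One publication.** In any round, some $\nu\ge(n-m)/2$ honest users have the same input. Let $P=\mathrm{Bin}(\nu,\rho)$, let $P'$ be $P$ shifted by one, and let $M=\mathrm{Bin}(\nu+1,\rho)$. Then
$$\frac{P'(k)}{M(k)}=\frac k{(\nu+1)\rho},\qquad\frac{P(k)}{M(k)}=\frac{\nu+1-k}{(\nu+1)(1-\rho)}.$$
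The $\chi^2$-divergences of $P'$ and $P$ from $M$ are thus $\frac{1-\rho}{(\nu+1)\rho}$ and $\frac\rho{(\nu+1)(1-\rho)}$. Each bounds the squared $\ell_2$ distance between the square-root densities. By the triangle inequality,
$$\|\sqrt P-\sqrt{P'}\|_2^2\le\frac1{(\nu+1)\rho(1-\rho)}.$$
The affinity $\sum_k\sqrt{P(k)P'(k)}$ is therefore at least $1-\phi$, where $\phi=1/((n-m)\rho(1-\rho))$. Adding independent noise cannot decrease affinity. The same bound then holds between the honest sum and its shift by $\pm2$.

**Many publications.** Fix a malicious user $i$. Condition on the adversary's coins and on the whole setup, except for $i$'s choice bits in the current key set. Consider the sequence of earlier published sums followed by $Y_t$.

Given the same history, changing these choice bits shifts the next sum by $0$ or $\pm2$, and only $N+1$ entries can be affected. Multiplying conditional affinities shows that the two laws of the sequence have affinity at least $1-(N+1)\phi$. Their total variation distance is at most $\tau=\sqrt{2(N+1)\phi}$.

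Under this conditioning, $\mathrm{sign}(\Delta)z_i$ is a $[-1,1]$-valued function of the sequence. Also, $b_i-\bar b_i$ is either zero or a balanced $\pm1$ function of the choice bits. Hence
$$\mathbb E[\mathrm{sign}(\Delta)\,z_i(b_i-\bar b_i)]\le\tau.$$
Summing over $i$, and bounding the honest part by $\sqrt n$, gives $\mathbb E|\Delta|\le m\tau+\sqrt n$. ∎

## C Proof of Theorem 5

Write $\overline{\mathbb E}$ for $\frac1T\sum_{t\le T}\mathbb E$. Symbols without key superscripts refer to the true keys. Note that $d+q+q^2\le35q^2/\gamma^2$, and that $\sqrt{s/T}\le\sqrt{ns/T}\le\zeta^2$.

### C.1 Privacy fixes the server's prediction

**Lemma 7.** *In the experiment of Definition 1, let $g\in[-1,1]$ be computed from $W$, the inputs and reports before round $t$, independent coins, and at most $Q-q$ queries. Then $\mathbb E[(a_t-\theta b_t)g]\le3\zeta$.*

*Proof.* Let $f=(b_t+g)/2$. Apply privacy to the test that accepts with probability $f^+=\max(z_tf,0)$. Since $e^\epsilon=(1+\theta)/(1-\theta)$, this gives
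$$\mathbb E[x_tf^+]\le\theta\,\mathbb E[f^+]+\zeta/2.$$
Likewise, $\mathbb E[-x_tf^-]\le\theta\,\mathbb E[f^-]+\zeta/2$ for $f^-=\max(-z_tf,0)$. Adding the two gives $\mathbb E[a_tf]\le\theta\,\mathbb E|f|+\zeta$.

Now $|f|=(1+b_tg)/2$, so
$$\mathbb E[(a_t-\theta b_t)g]\le\theta-\mathbb E[a_tb_t]+2\zeta.$$
Finally, $a_tb_t=x_ty_t$, and accuracy applies. ∎

### C.2 The server's walk

Let $J_\alpha(H)$ indicate that $b(H)\ne b(H^{\oplus\alpha})$. Every such point is queried by $b$ on $H$, so $\sum_\alpha J_\alpha\le q$. Put $I_\alpha(R)=\mathbb E[J_\alpha\mid R]$ for $\alpha\notin R$, and $I_\alpha(R)=0$ otherwise. Then $\|I(R)\|_1\le q$.

The *server's walk* starts from the empty restriction $R_0$. To form $R_{\ell+1}$, it reads the first point with $I_\alpha(R_\ell)>\eta_{\ell+1}$, if there is one. Given the keys, the thresholds and $R_\ell$, the oracle is uniform subject to $R_\ell$.

**Lemma 8.** *In every round, $\mathbb E[\beta(R_d)^2]\ge1-\gamma/2$.*

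*Proof.* When the walk reads a point, that point is pivotal with conditional probability at least $\eta$. The points read are distinct, and at most $q$ points are pivotal. So the expected number of reads is at most $q/\eta$, and some fixed step reads with probability at most $q/(\eta d)\le\gamma/4$.

If that step reads nothing, all influences are at most $2\eta$. Theorem 1 then bounds the conditional variance of $b$ by $2q\eta=\gamma/4$. The expected conditional variance at that step is therefore at most $\gamma/2$. Further conditioning cannot increase it, and at the end it equals $1-\mathbb E[\beta(R_d)^2]$. ∎

**Lemma 9.** *For each $\ell<d$,*
$$\overline{\mathbb E}\,\|C(R_\ell)-\theta I(R_\ell)\|_1\le3q\big(\zeta+\sqrt{s/T}\big)\le4q\zeta.$$

*Proof.* For $\alpha\notin R$, the map $H\mapsto H^{\oplus\alpha}$ preserves the uniform law given $R$. We can therefore move the flip from $a$ to $b$:
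$$C_\alpha(R)=\mathbb E\Big[a(H,\omega)\,\frac{b(H)-b(H^{\oplus\alpha})}2\;\Big|\;R\Big]=\mathbb E[abJ_\alpha\mid R].$$
Since $b^2=1$, it follows that
$$C_\alpha(R)-\theta I_\alpha(R)=\mathbb E[(a-\theta b)\,bJ_\alpha\mid R].\tag{3}$$

For each candidate user key $K'$, define
$$g(K')=\frac1q\sum_{\alpha\notin R_\ell}\mathrm{sign}\big(C_\alpha^{K',W}(R_\ell)-\theta I_\alpha(R_\ell)\big)\,bJ_\alpha\ \in[-1,1].$$
By (3), $\mathbb E[(a-\theta b)g(K)]=\frac1q\,\mathbb E\|C(R_\ell)-\theta I(R_\ell)\|_1$.

The server can compute $R_\ell$, $b$ and all the $J_\alpha$ with $d+q+q^2$ queries. *These queries do not depend on $K'$*, so they determine $g(K')$ for every $K'$ at once.

In the experiment of Definition 1, the server knows $a=xz$ for all earlier rounds. It can thus run exponential weights over $K'$, with gains $(a-\theta b)g(K')\in[-2,2]$. In each round, its mixture $\sum_{K'}\pi(K')g(K')$ meets the conditions of Lemma 7, and so has expected gain at most $3\zeta$. By Theorem 2, the true key has average expected gain at most $3\zeta+2\sqrt{2s/T}$. ∎

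### C.3 The user follows the walk

Fix a malicious user, and consider the run in which all malicious users train in all $T$ rounds. Up to the sending of the report in round $t^*$, the attack is identical to this run.

We have $\psi=b+zV$, where $V$ is the sum of the other users' responses minus $\mu$. The uniform bit $z$ is independent of $V$, the past, the keys, $H$, $\omega$ and the thresholds, jointly. In every expected gain, we may therefore replace $\psi$ by $b$. Moreover, $Y-\mu$ is a sum of $n$ independent centered terms of variance at most 1, so $\mathbb E[\psi^2]\le n$.

**Lemma 10.** *For each $\ell<d$, $\overline{\mathbb E}\,\|\hat C_\ell-C(\hat R_\ell)\|_2\le3q\zeta$.*

*Proof.* Condition on the past, the keys, the thresholds and $\hat R_\ell$. By round separation, $H$ is uniform subject to $\hat R_\ell$. Hence $\psi\nabla_\alpha$ has conditional mean $C_\alpha(\hat R_\ell)$ for $\alpha\notin\hat R_\ell$. The conditional expected gain of $W'$ is
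$$\|C(\hat R_\ell)\|_2^2-\|C^{K,W'}(\hat R_\ell)-C(\hat R_\ell)\|_2^2.$$
By convexity, the expected regret against $W$ in this round is at least $\mathbb E\|\hat C_\ell-C(\hat R_\ell)\|_2^2$.

The vectors $\nabla$ and $C^{K,W'}$ have entries in $[-1,1]$ and $\ell_1$ norm at most $q$. Gains are thus bounded in absolute value by $2q|\psi|+q$. Theorem 2 with $\Lambda=3q\sqrt n$ gives
$$\overline{\mathbb E}\,\|\hat C_\ell-C(\hat R_\ell)\|_2^2\le3q\sqrt{2ns/T}\le5q\zeta^2.$$
The claim follows from Jensen's inequality. ∎

**Lemma 11.** *Let $I\ge0$ satisfy $\|I\|_1\le q$, and let $\|I'-I\|_\infty=\xi$. For $\eta'$ uniform in $[\eta,2\eta]$, the sets $\{\alpha:I_\alpha>\eta'\}$ and $\{\alpha:I'_\alpha>\eta'\}$ differ with probability at most $2q\xi/\eta^2$.*

*Proof.* If $\xi>\eta/2$, the bound exceeds 1. Otherwise, the sets can differ only at points with $I_\alpha\ge\eta/2$. There are at most $2q/\eta$ such points, and each causes a difference with probability at most $\xi/\eta$. ∎

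*Proof of Theorem 5.* For the analysis, run the server's walk with the user's thresholds. In each round, the joint law of the keys and this walk is the same as in Lemmas 8 and 9.

On the event $\hat R_\ell=R_\ell$,
$$\|\hat C_\ell-\theta I(R_\ell)\|_\infty\le\|\hat C_\ell-C(\hat R_\ell)\|_2+\|C(R_\ell)-\theta I(R_\ell)\|_1.$$
By Lemmas 9 and 10, the right side has average expectation at most $7q\zeta$. The threshold $\eta_{\ell+1}$ is independent of all these quantities. Applying Lemma 11 to the first step at which the walks differ gives
$$\frac1T\sum_{t\le T}\Pr[\hat R_d\ne R_d]\le d\cdot\frac{2q}{\eta^2}\cdot\frac{8q\zeta}\theta\le\frac{33\cdot128\cdot8\,q^6\zeta}{\gamma^4\theta}\le\frac\gamma4.\tag{4}$$

In instance $d$, the true key has expected gain $\mathbb E[b\,\beta(\hat R_d)]=\mathbb E[\beta(\hat R_d)^2]$. By Lemma 8 and (4), its average is at least $1-3\gamma/4$. Theorem 2 with $\Lambda=\sqrt n$ now gives
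$$\overline{\mathbb E}[b\hat b]\ge1-3\gamma/4-\sqrt{2ns/T}\ge1-\gamma.$$
The left side equals $\mathbb E[\sigma y_{i,t^*}]$. The attack makes at most $d+q+q^2$ queries per round, and so at most $Q$ in total.

The two choices of $\sigma$ leave the true sum and the law of the honest responses unchanged. Their expected estimates differ by at least $2(1-\gamma)m/\theta$. One of them therefore has expected error at least $(1-\gamma)m/\theta$. ∎

## D Proof of Theorem 6

Suppose neither party has such a test. Since $(a-\theta b)g=(e-\theta)bg$, the conclusion of Lemma 7 holds for the server. Symmetrically, it holds for the user with $a$ and $b$ exchanged. Each party can recover the other's earlier pads from its own pads and $e_1,\dots,e_{t-1}$.

Beyond this conclusion, Lemmas 8 and 9 need only that $H$ is uniform given the keys. They do not use independence between rounds, because Theorem 2 allows arbitrarily dependent gains. Both lemmas therefore apply to both parties.

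Let $I'$ and $R'_\ell$ be the influences and the walk defined from $a$, with the same thresholds. By the first display in the proof of Lemma 9, $C$ is symmetric in $a$ and $b$. Hence
$$\overline{\mathbb E}\,\|C(R_\ell)-\theta I(R_\ell)\|_1\le4q\zeta,\qquad\overline{\mathbb E}\,\|C(R'_\ell)-\theta I'(R'_\ell)\|_1\le4q\zeta.$$
Lemma 11 and the calculation in (4) show that $R'_d\ne R_d$ with average probability at most $\gamma/4$. By Lemma 8, $\overline{\mathbb E}[\beta(R'_d)^2]\ge1-3\gamma/4$.

The user can compute $R'_d$ without knowing $W$. Let the user run exponential weights over $W'$, with gains $(b-\theta a)\beta^{W'}(R'_d)\in[-2,2]$. The true key has average expected gain at least $1-3\gamma/4-\theta=\gamma/4$. By assumption, the mixture has expected gain at most $\zeta$ in every round. Theorem 2 gives
$$\gamma/4\le\zeta+2\sqrt{2s/T}\le4\zeta,$$
which contradicts (2). ∎

**From OT to pads.** We use a local reduction of the kind studied in [11]. Over $\mathbb F_2$, a random OT gives the two parties $(u,f)$ and $(v,g)$, uniform subject to $f+g=uv$. Given two samples, the parties output $u_1u_2+f_1+f_2$ and $v_1v_2+g_1+g_2$. The sum of these outputs is $(u_1+v_2)(u_2+v_1)$. It equals 1 with probability $1/4$, independently of either party's samples. A pseudorandom correlation function for OT would therefore give pads with hidden noise at $\theta=1/2$, and Theorem 6 applies.
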